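\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbf{E}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\bA}{\bar{A}}
\newcommand{\bM}{\bar{M}}

\begin{document}

\title{\LARGE \bf Near-Optimal Asymptotic Delay of Greedy Scheduling over
I.I.D.\ ON-OFF Channels: A Short Proof Without Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns delay in a wireless downlink with $n$ users and $n$
\emph{i.i.d.}\ ON-OFF channels, in steady state. Arrivals are bounded,
\emph{i.i.d.}\ across users, and satisfy a large-deviations condition that
allows correlation in time. Ji, Gupta, Sharma, Lin and Shroff proved that the
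\emph{Delay-based Server-Side-Greedy (D-SSG)} policy is near-optimal in this
model: for every integer $b>0$, the probability that the largest delay exceeds
$b$ decays in $n$ at an exponential rate no smaller than the best rate that any
policy achieves for threshold $b-1$. Their proof passes through two auxiliary
policies and two sample-path comparisons. We give a short direct proof under the
same assumptions. It counts the servers that fail to reach an oldest packet,
bounds this count by a sum of geometric variables, and applies one busy-period
inequality. The loss of one time-slot comes from rounding the count to a
multiple of $n$. The same estimates, together with Cram\'er's theorem, also give
the exact rate-function of D-SSG in this model.
\end{abstract}

\section{Introduction}

In an OFDM downlink, a base station assigns many orthogonal channels to many
users in every time-slot, and it has little time to compute the assignment.
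Greedy schedulers are therefore attractive, provided that they keep packets from
waiting long. A standard measure of this is the \emph{rate-function}: the
exponential rate at which the probability of a delay above a fixed threshold
decays as the number $n$ of users and channels grows.

Bodas, Shakkottai, Ying and Srikant studied the corresponding measure for queue
lengths \cite{bodas09}, and obtained a positive rate-function for a server-side
greedy rule based on queue lengths \cite{bodas10}. Sharma and Lin
\cite{sharma11} treated delay itself. They analyzed a matching-based policy by
comparing it with a Frame-Based Scheduling (FBS) policy, which packs packets
into frames and serves a frame entirely or not at all. Comparison with FBS also
underlies the optimality results of \cite{ji14} and their extension to
time-correlated channels in \cite{qian16}.

Ji, Gupta, Sharma, Lin and Shroff \cite{ji15} introduced D-SSG, which needs only
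$O(n^2)$ operations per slot. Their main result \cite[Theorem~3]{ji15} is that
its rate-function at threshold $b$ is at least the optimal rate-function at
threshold $b-1$. Theirs is the only proof that we know. It builds a greedy
variant of FBS with leftover frames and shows that D-SSG dominates it. It
introduces a second, queue-side policy and proves by induction that this policy
produces the same schedules as D-SSG. It then combines two single-slot estimates
at different scales with a large-deviations analysis of the frame process,
several steps of which are taken from the work of Sharma and Lin.

It is natural to ask: \emph{Can D-SSG be analyzed directly, with no frames and
no comparison policy?} We show that it can. Our contributions, for the model and
assumptions of Section~\ref{sec:model}, are the following.

First, we prove the main theorem of \cite{ji15} in full
(Theorem~\ref{thm:main}). D-SSG allocates servers one at a time, and the
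channels are independent across both servers and slots. The system is thus a
\emph{single} server that makes $n$ attempts per slot. Each attempt on a
non-empty system either removes an oldest packet or is a \emph{miss}. Although
the arrivals of one slot may number in the order of $n$, the misses that they
cause have exponential moments bounded \emph{independently of $n$}. A
busy-period count then yields the theorem. The proof applies to every
tie-breaking rule that does not look ahead, whereas the equivalence used in
\cite{ji15} is proved for one particular rule.

Second, the same lemmas lead to the exact rate-function of D-SSG
(Theorem~\ref{thm:exact}), which we have not found in the literature. For
\emph{i.i.d.}\ Bernoulli arrivals it shows that D-SSG is not rate-function
optimal, and that the guarantee of \cite{ji15} becomes tight as the load tends
to one. The throughput optimality of D-SSG is a separate theorem of
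\cite{ji15}, which we neither use nor reprove.

The ingredients have precedents. A single server with random connectivity is the
model of Tassiulas and Ephremides \cite{tassiulas93}. The observation that many
remaining packets must occupy many queues, so that a server rarely misses all of
them, appears in \cite[Lemma~5]{ji15}. Division into geometric stages is the
coupon collector's argument; see \cite{aamand21} for its use in greedy matching.
Busy-period bounds are classical \cite{loynes62}, and the separate treatment of
short and long busy periods follows \cite{sharma11,ji15}. What is new here is to
count misses for each slot's arrivals, ignoring slot boundaries, instead of
classifying each slot as a success or a failure.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:ub} recalls the
upper bound for all policies. Section~\ref{sec:dssg} analyzes D-SSG, and
Section~\ref{sec:con} concludes. The appendices contain the remaining proofs.

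\section{System Model}\label{sec:model}

The model is that of \cite{ji15}. There are $n$ FIFO queues $Q_1,\dots,Q_n$ with
infinite buffers, and $n$ servers $S_1,\dots,S_n$. In slot $t\in\mathbb{Z}$,
queue $Q_i$ is connected to server $S_j$ if $C_{i,j}(t)=1$. The $C_{i,j}(t)$ are
independent Bernoulli variables with parameter $q\in(0,1)$, and are independent
of the arrivals. In one slot each server can serve one packet from a connected
queue, and a queue may use several servers. A policy sees the current channels
but not future ones. Thus the channels of slots $t,t+1,\dots$ are independent of
the arrival processes and the history before slot $t$, taken together.

At the beginning of slot $t$, queue $Q_i$ receives $A_i(t)$ packets. We write
\[
A(t)\triangleq\sum_{i=1}^n A_i(t),\qquad
\bA_t\triangleq\sum_{s=1-t}^{0}A(s)\quad(t\ge1),
\]
and let $\mA$ be the $\sigma$-field generated by all the arrivals. The arrival
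process of a user is stationary, and its law does not vary with $n$. The
following are Assumptions 2 and 3 of \cite{ji15}.

\begin{assumption}\label{ass:bound}
There is a finite $L$ with $A_i(t)\le L$ for all $i$ and $t$.
\end{assumption}

\begin{assumption}\label{ass:ld}
The users have \emph{i.i.d.}\ arrival processes with mean $p$ per slot. For all
$\epsilon,\delta>0$ there are $T$, $N$ and $I_B(\epsilon,\delta)>0$ such that,
whenever $t>T$ and $n>N$,
\[
\Prob\big(\#\{1\le s\le t:\ |A(s)-pn|>\epsilon n\}>\delta t\big)
<e^{-ntI_B(\epsilon,\delta)}.
\]
\end{assumption}

As in \cite{ji15}, we take $0<p<1$. If $p=0$ there are no packets, and if
$p\ge1$ there is no steady state, since the mean service per slot is below $n$.

\subsection{Performance Objectives}

A packet that arrived in slot $s$ has delay $t-s$ in slot $t$. Let $W(t)$ be the
largest delay of a packet present at the beginning of slot $t$, with $W(t)=0$ if
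there is none. Following \cite{ji15}, we assume that the system is in steady
state, so that $W(t)$ is finite and stationary. For an integer $b\ge0$, the
rate-function of a policy is
\[
I(b)\triangleq\liminf_{n\to\infty}\frac{-1}{n}\log\Prob(W(0)>b),
\]
and $I^*(b)$ is its supremum over all policies. It is convenient to shift time
and use the event
\[
\mV_b\triangleq\{W(b+1)>b\}
=\{\text{a packet that arrived by slot $0$ is unserved at the end of slot $b$}\}.
\]
By stationarity, $\Prob(\mV_b)=\Prob(W(0)>b)$.

\section{An Upper Bound on the Rate-Function}\label{sec:ub}

For integers $t\ge1$ and $x\ge0$, define
\[
I_X\triangleq\log\frac1{1-q},\qquad
I_{AG}(t,x)\triangleq\lim_{n\to\infty}\frac{-1}{n}\log\Prob\big(\bA_t>n(t+x)\big),
\qquad I_{AG}(x)\triangleq\inf_{t\ge1}I_{AG}(t,x).
\]
The limit exists in $[0,\infty]$ by Fekete's lemma: the probabilities
$a_n=\Prob(\bA_t>n(t+x))$ are all zero or all positive, and $a_{n+m}\ge a_na_m$
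because the users are \emph{i.i.d.}

\begin{theorem}\label{thm:ub}
Under Assumptions~\ref{ass:bound} and \ref{ass:ld}, for every policy and every
integer $b\ge0$,
\[
\limsup_{n\to\infty}\frac{-1}{n}\log\Prob(W(0)>b)\le
I_U(b)\triangleq\min\Big\{(b+1)I_X,\ \min_{0\le c\le b}\{I_{AG}(b-c)+cI_X\}\Big\},
\]
where $c$ ranges over integers. In particular, $I^*(b)\le I_U(b)$.
\end{theorem}

This is \cite[Theorem~1]{ji15}, and a bound of the same form appears in
\cite{sharma11}. A burst of arrivals forces some packet to wait, after which its
queue may be cut off from every server. For completeness,
Appendix~\ref{app:ub} gives their argument.

\section{Delay-based Server-Side-Greedy (D-SSG)}\label{sec:dssg}

\subsection{Algorithm Description}

Each slot consists of $n$ \emph{rounds}. In round $j$, server $S_j$ considers
the non-empty queues connected to it.\footnote{In \cite{ji15} an empty queue is
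assigned delay zero, which is also the delay of a new packet. As in the proofs
given there (see its Lemmas 2 and 5), an empty queue is never preferred to a
non-empty one.} If there are any, it selects one whose head-of-line packet is
oldest, and that packet is removed before the next round.

In \cite{ji15}, ties go to the queue of smallest index. We allow any rule,
deterministic or randomized, that does not use the channels of later rounds.
Then \emph{the connections of the server of a round are independent of $\mA$ and
of everything that happened before that round, taken together.} We regard the
rounds of all slots as one sequence.

\subsection{Near-optimal Asymptotic Delay Performance}

The main result is Theorem~3 of \cite{ji15}, together with the explicit bound
obtained there.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:bound} and \ref{ass:ld}, for every integer $b>0$ the
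rate-function of D-SSG satisfies
\[
I(b)\ \ge\ I_U(b-1)\ \ge\ I^*(b-1).
\]
\end{theorem}

\emph{The proof has three steps: 1) bound the number of rounds that fail to
serve an oldest packet (Lemma~\ref{lem:miss}); 2) show that a delay violation
requires these rounds and the arrivals to fill a busy period
(Lemma~\ref{lem:busy}); 3) round their number down to a multiple of $n$.}

Call the packets that arrive in slot $s$ \emph{batch $s$}. A round that begins
with a non-empty system is \emph{charged} to the oldest batch present. It is a
\emph{miss} if its server is connected to no queue holding a packet of that
batch. A charged round that is not a miss removes a packet of that batch,
because the queues are FIFO and no older packet is present. Let $M(s)$ be the
total number of misses ever charged to batch $s$. Then
\begin{equation}\label{eq:charge}
\text{at most $A(s)+M(s)$ rounds are charged to batch $s$.}
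\end{equation}
We write $\bM_t\triangleq\sum_{s=1-t}^{0}M(s)$.

\begin{lemma}\label{lem:miss}
Under Assumption~\ref{ass:bound}, for each $\theta\in(0,I_X)$ there is a finite
$K$, depending only on $\theta$, $q$ and $L$, such that for all $n,t\ge1$,
\[
\Expect\big[e^{\theta\bM_t}\,\big|\,\mA\big]\le K^t .
\]
\end{lemma}

The reason is that $r$ packets of one batch occupy at least $r/L$ queues. The
probability of a miss therefore falls geometrically in $r$, and only the last
few packets of a batch matter. The proof is in Appendix~\ref{app:miss}.

By (\ref{eq:charge}), batch $s$ acts as a job of size at most $A(s)+M(s)$ in a
FIFO queue that does $n$ units of work per slot. The next lemma is the usual
busy-period bound for such a queue. It is proved in Appendix~\ref{app:busy}.

\begin{lemma}\label{lem:busy}
Fix an integer $b\ge0$, and let
\[
\mE_t\triangleq\{\bA_t+\bM_t\ge n(t+b)\},\qquad
R_t\triangleq\liminf_{n\to\infty}\frac{-1}{n}\log\Prob(\mE_t).
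\]
Under Assumptions~\ref{ass:bound} and \ref{ass:ld}, D-SSG satisfies
$I(b)\ge\inf_{t\ge1}R_t$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix $t\ge1$ and $\theta\in(0,I_X)$. On $\mE_t$, either $\bM_t\ge bn$, or
$cn\le\bM_t<(c+1)n$ for some $c\in\{0,\dots,b-1\}$. In the second case
$\bA_t>n(t+b-1-c)$. Lemma~\ref{lem:miss} and Markov's inequality give
$\Prob(\bM_t\ge cn\mid\mA)\le K^te^{-\theta cn}$ for every $c$. Hence
\[
\Prob(\mE_t)\le K^t\Big[e^{-\theta bn}
+\sum_{c=0}^{b-1}e^{-\theta cn}\,\Prob\big(\bA_t>n(t+b-1-c)\big)\Big].
\]
Since $K$ does not depend on $n$,
\[
R_t\ge\min\Big\{b\theta,\ \min_{0\le c\le b-1}\{I_{AG}(b-1-c)+c\theta\}\Big\}.
\]
Letting $\theta\uparrow I_X$ gives $R_t\ge I_U(b-1)$ for every $t$.
Lemma~\ref{lem:busy} now gives $I(b)\ge I_U(b-1)$, and Theorem~\ref{thm:ub}
gives $I_U(b-1)\ge I^*(b-1)$.
\end{IEEEproof}

\subsection{The Exact Rate-Function}

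This subsection is not needed for Theorem~\ref{thm:main}. It shows that the two
lemmas lose nothing on the exponential scale. Let
\[
\Lambda_t(\theta)\triangleq\log\Expect\exp\Big(\theta\sum_{s=1-t}^0A_1(s)\Big).
\]

\begin{theorem}\label{thm:exact}
Under Assumptions~\ref{ass:bound} and \ref{ass:ld}, for every integer $b\ge0$,
D-SSG satisfies
\[
\lim_{n\to\infty}\frac{-1}{n}\log\Prob(W(0)>b)
=\inf_{t\ge1}\ \max_{0\le\theta\le I_X}\{\theta(t+b)-\Lambda_t(\theta)\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:exact}. Without the constraint
$\theta\le I_X$, this is the many-sources formula for a single queue with
service rate $n$ and threshold $nb$ \cite{botvich95,courcoubetis96}. The random
connectivity enters only through that constraint.

\emph{Remark:} Suppose that the $A_i(t)$ are \emph{i.i.d.}\ Bernoulli with mean
$p$. Then $\Lambda_t(\theta)=t\log(1-p+pe^\theta)$ and $\Lambda_t'<t$. The
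maximum is therefore at $\theta=I_X$ and the infimum at $t=1$, which gives
\[
I(b)=bI_X+\log\frac{1}{1-q(1-p)} .
\]
For these arrivals $I^*(b)=(b+1)I_X$ \cite[Theorems~1 and 2]{ji14}. So for $b>0$
the rate-function of D-SSG lies strictly between $I^*(b-1)$ and $I^*(b)$. It
tends to the former as $p\to1$ and to the latter as $p\to0$.

\section{Conclusion}\label{sec:con}

Over \emph{i.i.d.}\ ON-OFF channels, and with bounded arrivals, D-SSG works like
one FIFO server that pays a small random overhead for each batch. Under
Assumption~\ref{ass:ld}, an exponential moment of this overhead gives both the
near-optimality theorem of \cite{ji15} and the exact rate-function. The argument
needs fresh channels in every round and unit channel capacity. We make no claim
about time-correlated or multi-rate channels.

\appendices

\section{Proof of Theorem~\ref{thm:ub}}\label{app:ub}

Queue $Q_1$ receives a packet in slot $0$ with probability at least $p/L$.
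Independently, it is disconnected from all servers in slots $0,\dots,b$ with
probability $e^{-n(b+1)I_X}$. Hence $\Prob(\mV_b)\ge(p/L)e^{-n(b+1)I_X}$.

Next, fix $t\ge1$ and $0\le c\le b$. At most $n(t+b-c)$ packets are served in
slots $1-t,\dots,b-c$. So if $\bA_t>n(t+b-c)$, then at the end of slot $b-c$
some queue holds a packet that arrived by slot $0$. With conditional probability
$e^{-ncI_X}$, the first such queue is disconnected from all servers in the next
$c$ slots. Hence
\[
\Prob(\mV_b)\ge\Prob\big(\bA_t>n(t+b-c)\big)\,e^{-ncI_X}.
\]
Take decay rates in both bounds, and then the infimum over $t$ and $c$.
\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:miss}}\label{app:miss}

Put $\rho_r\triangleq(1-q)^{\lceil r/L\rceil}$ and
\[
K\triangleq\prod_{r=1}^{\infty}\frac{1}{1-e^\theta\rho_r}.
\]
The product is finite because $e^\theta\rho_r\le e^\theta(1-q)<1$ and
$\sum_r\rho_r<\infty$.

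Condition on $\mA$ throughout. For $1\le r\le A(s)$, let $M(s,r)$ count the
misses charged to batch $s$ while exactly $r$ of its packets remain, so that
$M(s)=\sum_rM(s,r)$. Say that \emph{stage} $(s,r)$ starts at the first moment
when batch $s$ has arrived, all older batches have left, and at most $r$ packets
of batch $s$ remain. (If fewer than $r$ remain at that moment, then $M(s,r)=0$.)
These moments are stopping times. They occur in order of increasing $s$ and, for
fixed $s$, of decreasing $r$. Each count $M(s,r)$ is complete when the next
stage starts.

A queue holds at most $L$ packets of one batch, so $r$ such packets occupy at
least $\lceil r/L\rceil$ queues. Given the past, a round charged to batch $s$
with $r$ packets remaining is therefore a miss with probability at most
$\rho_r$. The first such round that is not a miss removes one of these packets
and ends the stage. Thus, given the history at the start of the stage, the event
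$M(s,r)\ge k$ has probability at most $\rho_r^k$, and the conditional
expectation of $e^{\theta M(s,r)}$ is at most
\[
\sum_{k\ge0}e^{\theta k}\rho_r^k=\frac{1}{1-e^\theta\rho_r}.
\]
Batches $1-t,\dots,0$ have finitely many stages. Taking conditional expectations
one stage at a time, beginning with the last, we obtain
\[
\Expect\big[e^{\theta\bM_t}\,\big|\,\mA\big]
\le\prod_{s=1-t}^{0}\ \prod_{r=1}^{A(s)}\frac{1}{1-e^\theta\rho_r}\le K^t .
\]
\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:busy}}\label{app:busy}

\textbf{Part 1: Long intervals.}
Let $\epsilon=(1-p)/(L+3)$. We claim that there are $\gamma>0$, $T$ and $N$ with
\begin{equation}\label{eq:long}
\Prob\big(\bA_t+\bM_t\ge(1-\epsilon)nt\big)\le2e^{-\gamma nt}
\qquad\text{for all }t>T,\ n>N.
\end{equation}
Apply Assumption~\ref{ass:ld} with $\delta=\epsilon$. Except with probability
$e^{-ntI_B(\epsilon,\epsilon)}$, at most $\epsilon t$ of the $t$ slots have more
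than $(p+\epsilon)n$ arrivals, and then
\[
\bA_t\le(p+\epsilon+L\epsilon)nt=(1-2\epsilon)nt.
\]
By Lemma~\ref{lem:miss} with $\theta=I_X/2$, for large $n$ and all $t$,
\[
\Prob(\bM_t\ge\epsilon nt)\le(Ke^{-\theta\epsilon n})^t\le e^{-\theta\epsilon nt/2}.
\]
This proves (\ref{eq:long}) with
$\gamma=\min\{I_B(\epsilon,\epsilon),\theta\epsilon/2\}$.

\textbf{Part 2: The busy period.}
Fix $n>N$. Note that $W(s+1)>0$ exactly when some packet is present throughout
slot $s$ and is not served in it.

We first check that the event $F=\{W(s)>0\text{ for all }s\le0\}$ is null. On
$F\cap\{W(-m)\le k\}$, all $nm$ rounds of slots $-m,\dots,-1$ are charged to
batches in $[-m-k,0]$. By (\ref{eq:charge}), $\bA_t+\bM_t\ge nm$ for $t=m+k+1$.
By (\ref{eq:long}), the probability of this tends to zero as $m\to\infty$ with
$k$ fixed. Stationarity then gives $\Prob(F)\le\Prob(W(0)>k)$ for every $k$, so
$\Prob(F)=0$.

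Now suppose that $\mV_b$ occurs and $F$ does not, and take the least $t\ge1$
with $W(1-t)=0$. No batch older than $1-t$ is present from slot $1-t$ on. On the
other hand, in every round of slots $1-t,\dots,b$ some packet that arrived by
slot $0$ is present. This holds in the negative slots by the minimality of $t$,
and in slots $0,\dots,b$ because $\mV_b$ occurs. All these $n(t+b)$ rounds are
therefore charged to batches $1-t,\dots,0$, and (\ref{eq:charge}) shows that
$\mE_t$ occurs.

Since $n(t+b)\ge(1-\epsilon)nt$, the union bound and (\ref{eq:long}) give, for
any integer $t^*>T$ and all large $n$,
\[
\Prob(\mV_b)\le\sum_{t\ge1}\Prob(\mE_t)
\le\sum_{t=1}^{t^*}\Prob(\mE_t)+2e^{-\gamma nt^*}.
\]
Hence $I(b)\ge\min\{\inf_tR_t,\ \gamma t^*\}$. Let $t^*\to\infty$.
\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Let $J_t\triangleq\max_{0\le\theta\le I_X}\{\theta(t+b)-\Lambda_t(\theta)\}$.
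Because arrivals are bounded, $\Lambda_t$ is smooth and convex.

\textbf{Part 1: Lower bound on the rate.}
For $\theta\in(0,I_X)$, Markov's inequality and Lemma~\ref{lem:miss} give
\[
\Prob(\mE_t)\le e^{-\theta n(t+b)}\,
\Expect\Big[e^{\theta\bA_t}\,\Expect\big[e^{\theta\bM_t}\mid\mA\big]\Big]
\le K^te^{-n[\theta(t+b)-\Lambda_t(\theta)]}.
\]
By continuity in $\theta$, $R_t\ge J_t$. Lemma~\ref{lem:busy} gives
$I(b)\ge\inf_tJ_t$.

\textbf{Part 2: Upper bound on the rate.}
Fix $t$, let $\theta$ attain $J_t$, and put $y=\Lambda_t'(\theta)\ge pt>0$. Since
$\Lambda_t'(0)=pt<t+b$, we have $\theta>0$. So either $y=t+b$, or $y<t+b$ and
$\theta=I_X$. In both cases,
\begin{equation}\label{eq:kkt}
J_t=\theta y-\Lambda_t(\theta)+(t+b-y)I_X .
\end{equation}
We use Cram\'er's theorem in the following form
\cite[Theorem~2.2.3 and Corollary~2.2.19]{dembo98}. If $X_1,X_2,\dots$ are
bounded and \emph{i.i.d.}\ with log-moment generating function $\Lambda$, and
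$y=\Lambda'(\theta)$ with $\theta\ge0$, then
$\frac{-1}{n}\log\Prob(X_1+\dots+X_n\ge ny)\to\theta y-\Lambda(\theta)$.

Suppose that $\bA_t\ge ny$, and let $m=\lceil ny\rceil-1$, so that
$0\le m<n(t+b)$. After the first $m$ rounds, counted from the beginning of slot
$1-t$, some packet of batches $1-t,\dots,0$ is unserved (it may not yet have
arrived). Take the first queue to which such a packet belongs. This queue is
determined by $\mA$ and the history so far. With conditional probability
$(1-q)^{n(t+b)-m}$, it is disconnected from the server of every remaining round
through the end of slot $b$, and then $\mV_b$ occurs. Hence
\[
\Prob(\mV_b)\ge\Prob(\bA_t\ge ny)\,(1-q)^{n(t+b-y)+1}.
\]
By Cram\'er's theorem and (\ref{eq:kkt}),
$\limsup_n\frac{-1}{n}\log\Prob(\mV_b)\le J_t$. This holds for every $t$, which
completes the proof.
\hfill\IEEEQED

\end{document}
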